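# Implicit Models Beyond Every Explicit Size: Approximation Gaps and the Value of Test-Time Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Small implicit models are often observed to overtake larger explicit networks when they are given more iterations. We prove that a contractive tanh layer with two neurons overtakes every explicit architecture in a very broad class. The competitor may have any finite width and depth, unbounded weights, any activations definable in an o-minimal structure, and arbitrary semialgebraic subroutines. Its error in approximating the equilibrium stays bounded away from zero, while the error of the iterates tends to zero.

For general tanh layers, we identify the exact number of variables that a single gate must receive before this gap can close. The proof rests on a structure theorem for the limits of explicit networks whose weights diverge. For standard gates and bounded values, we also estimate the gap. Matching the accuracy guaranteed by $t$ iterations takes at least $(\log t)^{1/2-o(1)}$ gates, and $O(\log t)$ gates suffice.

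## 1. Introduction

An implicit model [2, 8] defines its output by an equation $y_*=\mathcal G(y_*,x)$ and computes it by iteration. The basic example is
$$
y^{(t)}=\tanh\big(Wy^{(t-1)}+Ux+b\big),\qquad y^{(0)}=0,\qquad f(x)=c^\top y_*(x), \tag{1}
$$
with input $x\in\mathbb R^d$ and state $y\in\mathbb R^n$. Increasing $t$ costs time but no parameters.

Liu, Ding, Osher and Yin [15] asked why such models can be more accurate than larger explicit networks. They proved that *regular* operators, which are Lipschitz in $x$ and contractive in $y$ with an input-dependent modulus, have exactly the locally Lipschitz maps as equilibria. Their theorem does not compare model sizes. The operator in its proof is $\mathcal G(y,x)=(1-\varepsilon(x))y+\varepsilon(x)\mathcal F(x)$, from which two evaluations and a division recover the target $\mathcal F$ explicitly.

Two questions therefore remain. **(Q1)** *Can one fixed, finite, contractive model become more accurate than explicit networks of any prescribed size, merely by iterating?* If so, **(Q2)** *how much explicit size are $t$ iterations worth?*

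To our knowledge, neither question has been answered for explicit networks with general nonlinearities. The separation in [23] concerns ReLU networks of restricted depth. Parameter counting does not help, because the target is a single analytic function with a few parameters. Excluding an exact formula is also insufficient, because the functions computed by an architecture do not form a closed set [18]. (Appendix C discusses earlier work.) Our contributions are as follows.

- **Approximation gap.** The equilibrium of (1) is at positive distance from every tame explicit architecture whose non-algebraic gates receive fewer than $r$ variables. Here $r$ is the feedback rank of the layer, and the threshold is exact.
- **Limits of explicit networks.** A gate with $k$ inputs is constant along $d-k$ directions. We show that, when weights diverge, the functions it contributes in the limit are still solvable by quadratures along $d-k$ directions.
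- **Exchange rate.** For standard gates, the explicit size needed to keep up with $t$ iterations is $(\log t)^{\Theta(1)}$.

## 2. Main Results

**An illustrative example.** Consider two neurons that feed each other:
$$
y_1=\tanh(\tfrac12y_2+x_1),\qquad y_2=\tanh(\tfrac12y_1+x_2),\qquad f=y_1. \tag{2}
$$
The iterates converge at rate $2^{-t}$. Could a fixed explicit network keep pace by changing its weights? Diverging weights do create new operations. As $\varepsilon\to0^+$,
$$
\frac{\sigma(u+\varepsilon v)-\sigma(u)}{\varepsilon}\to\sigma'(u)v,\qquad \frac{u^\varepsilon-1}{\varepsilon}\to\log u,\qquad \varepsilon\log\big(e^{u/\varepsilon}+e^{v/\varepsilon}\big)\to\max(u,v).
$$
We will show that no such degeneration solves (2), even if the network has a gate that solves one-neuron fixed-point equations exactly.

**Definition 2.1 (Tame functions).** Fix an o-minimal expansion of the real exponential field [6]. A function is *tame* if it is definable in this structure.

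One can choose the structure so that all semialgebraic functions, $\exp$, $\log$ and $\operatorname{erf}$ are tame [21]. Then so are ReLU, tanh, softplus, SiLU, GELU and splines with finitely many knots.

**Definition 2.2 (Explicit architecture).** An *explicit architecture of arity $k$* is a finite sequence of real-valued nodes, depending on a weight vector $\theta$. The first nodes are $x_1,\dots,x_d$. Each later node is either

1. a semialgebraic function of $\theta$ and all earlier nodes, or
2. a tame function of $\theta$ and at most $k$ earlier nodes.

The last node is denoted by $\Phi_\theta(x)$. Gates need not be continuous, and they are extended by zero where undefined.

Draw an edge $l\to j$ between neurons of (1) when $W_{jl}\ne0$. Write $s=Wy_*+Ux+b$ for the equilibrium pre-activations.

**Assumption 2.3.** The spectral norm $\mu=\|W\|$ is less than $1$. The rows of $U$ are nonzero and pairwise linearly independent. Every neuron has a directed path, possibly empty, to a neuron $j$ with $c_j\ne0$.

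The last condition only removes neurons that cannot affect $f$. Under this assumption the operator (1) is regular in the sense of [15], and $y_*$ is analytic on $\mathbb R^d$.

**Definition 2.4 (Feedback rank).** The *feedback rank* $r$ is the maximum of $\operatorname{rank}\,(\nabla s_j(x))_{j\in\mathcal C}$ over all $x$ and all strongly connected components $\mathcal C$ of the graph.

The Jacobian of $s$ is $(I-WD)^{-1}U$, where $D=\operatorname{diag}(1-y_{*,j}^2)$. Hence $r=\operatorname{rank}U$ if the graph is strongly connected. Along a ray on which no row of $U$ vanishes, $D\to0$ and the Jacobian tends to $U$. By analyticity,
$$
\text{the gradients }\nabla s_j\text{ are pairwise linearly independent on a dense open set.} \tag{3}
$$
In particular, $r\ge2$ exactly when some cycle passes through at least two neurons.

Throughout, $\mathbb X\subset\mathbb R^d$ is a closed cube with nonempty interior, and $1\le p\le\infty$.

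**Theorem 2.5 (Approximation gap).** *Let Assumption 2.3 hold and let $k\ge1$.*

1. *If $k<r$, then for every cube $\mathbb X$ and every explicit architecture of arity $k$,*
$$\inf_\theta\|\Phi_\theta-f\|_{L^p(\mathbb X)}>0 .$$
2. *If $k\ge r$, then some explicit architecture of arity $k$ computes $f$ exactly on some cube.*

Since $|c^\top y^{(t)}-f|\le\|c\|\sqrt n\,\mu^t$, this answers (Q1). For each architecture of arity below $r$, all sufficiently late iterates are more accurate than that architecture with any choice of weights.

To answer (Q2) we need a notion of size.

**Definition 2.6 (Standard network).** An *ODE activation* is a maximal solution $\varphi:J\to\mathbb R^q$ of a polynomial system $\varphi'(u)=P(u,\varphi(u))$. Fix a finite library of these, containing $\tanh u$ and $1/u$ on $(0,\infty)$. A *standard network* of size $N$ is a feedforward circuit with $N$ gates. Each gate is a real constant, a sum or product of two nodes, a ReLU, or a library activation (which outputs $q$ nodes). The network has *range* $B$ if all its nodes are defined and bounded by $B$ in absolute value on $\mathbb X$.

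Examples of ODE activations are $e^u$, $u^{-1/2}$, $(\log u,1/u)$, $(\operatorname{erf}u,e^{-u^2})$, (softplus, sigmoid) and $(\sin u,\cos u)$.

**Theorem 2.7 (Size of the gap).** *Let Assumption 2.3 hold with $r\ge2$. There is a constant $C$, depending only on the layer, $\mathbb X$, $p$ and the library, with the following properties.*

1. *Every standard network $\Phi$ of size $N\ge2$ and range $B\ge2$ satisfies*
$$\|\Phi-f\|_{L^p(\mathbb X)}\ge B^{-N^{CN^2}}.$$
2. *For $N\ge C$, some standard network of size at most $N$ and range $C$ has error at most $2^{-2^{N/C}}$.*

Taking logarithms twice gives the exchange rate.

**Corollary 2.8 (Value of test-time iterations).** *In this setting, let $N(t)$ be the least size of a standard network of range $2^{\sqrt t}$ with error at most $\mu^t$. There are constants $c_1,c_2>0$ such that, for large $t$,*
$$
c_1\sqrt{\frac{\log t}{\log\log t}}\;\le\;N(t)\;\le\;c_2\log t .
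$$

The theorems are proved in Appendices A and B.

**What do the theorems imply?** The advantage of iteration does not require a singular target. The equilibrium of (2) is analytic and globally Lipschitz, and its operator is uniformly contractive. The advantage comes from feedback among several transcendental neurons. It is unbounded, but it grows slowly, because an explicit network can unroll Newton's method.

**Scope.** Tameness cannot be dropped from Theorem 2.5. With a specially constructed analytic activation [16], or with $\sin$ and $\arcsin$ [24], a fixed architecture is dense in the continuous functions. The activation of the implicit layer also matters, since a ReLU equilibrium is piecewise linear and hence explicit. We treat tanh, which covers the sigmoid by an affine change of variables.

## 3. Case Studies

### 3.1. Case Study 1: Two neurons against transformers

Affine maps, products, normalization, sorting and matrix inversion are semialgebraic. So are layers that return the unique solution of a linear, quadratic or semidefinite program. Softmax needs only univariate exponentials in addition. Thus multilayer perceptrons, spline Kolmogorov–Arnold networks and transformers of fixed context length all have arity one.

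A finite set of gate types gives finitely many architectures of each size. By Theorem 2.5, for every $N$ there is a $t$ from which on the iterates of (2) beat all such networks of size $N$.

### 3.2. Case Study 2: Small implicit layers against larger ones

A well-posed implicit layer with $k$ neurons and a tame activation is a tame function of its weights and its $k$ injected inputs. It therefore consists of gates of arity $k$. Taking $U=I$ in Theorem 2.5 gives a strict hierarchy.

**Corollary 3.1.** *Let $W\in\mathbb R^{n\times n}$, $n\ge2$, have a strongly connected graph and $\|W\|<1$. Consider a fixed feedforward arrangement of arity-one gates and tame implicit layers with fewer than $n$ neurons each. It cannot approximate any coordinate of the solution of $y=\tanh(Wy+x)$ arbitrarily well.*

### 3.3. Case Study 3: Adaptive contraction

The input-dependent contraction emphasized in [15] can magnify the gap without limit. Add to (2) an input $\tau\in(0,1]$ and a third state with update
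$$w\leftarrow(1-\tau^2)w+\tfrac12\tau y_1 .$$
The contraction modulus is at most the norm of $\begin{pmatrix}1/2&0\\ \tau/2&1-\tau^2\end{pmatrix}$. This is below $1$ because $\tau^2/4<\frac34\big(1-(1-\tau^2)^2\big)$. The Lipschitz constant in $(x,\tau)$ grows linearly with the state. Hence the operator is regular, and its equilibrium is $w_*=f(x)/(2\tau)$.

**Corollary 3.2.** *Every explicit network $\Phi(x,\tau)$ of arity one, whatever its size, satisfies $\|\Phi-w_*\|_{L^1(\mathbb X\times(0,1])}=\infty$.*

*Proof.* Regard $\tau$ as a weight of the architecture $2\tau\Phi(\cdot,\tau)$. Theorem 2.5 gives $\gamma>0$ such that $\|\Phi(\cdot,\tau)-w_*(\cdot,\tau)\|_{L^1(\mathbb X)}\ge\gamma/\tau$ for all $\tau$. Now integrate over $\tau$. ∎

The singularity alone does not cause this, since the competitor may divide by $\tau$. The corollary concerns the equilibrium, to which the iterates converge only locally uniformly.

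## 4. Conclusions

A fixed contractive layer eventually surpasses every tame explicit architecture of arity below its feedback rank. For standard networks, the size needed to keep pace is polylogarithmic in the number of iterations. Two quantitative questions remain open. Theorem 2.5 gives no numerical bound when the weights are unrestricted, and Corollary 2.8 locates the exponent of $\log t$ only between $1/2$ and $1$.

## Appendix A. Proof of the approximation gap

A gate with few inputs adds functions $\kappa$ that are constant along some direction field. When weights diverge, cancellation can magnify small differences, so the limit also contains limits of quotients $(\kappa-a)/b$. Such a quotient satisfies a first-order linear equation along the same direction, and this equation survives in the limit. We then show that solving such equations never produces the equilibrium, because poles of different tanh neurons cannot cancel.

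Let $\mathbb F$ be an algebraically closed field of characteristic zero with commuting derivations $\partial_1,\dots,\partial_d$ and common field of constants $F_0$. Let $x_1,\dots,x_d\in\mathbb F$ have gradients $\nabla x_i=e_i$. A *$\partial$-field* is an algebraically closed subfield that contains $F_0(x)$ and is stable under every $\partial_i$. For $\zeta\in\mathbb F^d$ put $\delta_\zeta=\sum_i\zeta_i\partial_i$.

**Definition A.1 (Towers).** Let $L$ be a $\partial$-field, $\zeta\in L^d$, $\delta=\delta_\zeta$ and $K=\ker\delta\subset\mathbb F$. An element is *$\delta$-solvable over $L$* if it belongs to the last field of a finite chain
$$
M_0=(LK)^{\rm alg},\qquad M_i=M_{i-1}(w_i)^{\rm alg},\qquad \delta w_i=\alpha_i+\beta_iw_i,\quad \alpha_i,\beta_i\in M_{i-1}. \tag{4}
$$
An extension $L\subset L'$ of $\partial$-fields is a *$k$-step* if there is a subspace $\Delta\subset L^d$ of dimension at least $d-k$ such that every element of $L'$ is $\delta_\zeta$-solvable over $L$ for every $\zeta\in\Delta$. A *$k$-tower* is a finite sequence of $k$-steps starting from $L_0=F_0(x)^{\rm alg}$.

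The proof combines the following two theorems.

**Theorem A.2 (Limits of explicit networks).** *Let $f$ be any tame function, and suppose $\inf_\theta\|\Phi_\theta-f\|_{L^p(\mathbb X)}=0$ for an architecture of arity $k$. Then $f$ lies in a $k$-tower in a field $\mathbb F$ of germs at some point of $\mathbb X$, with the usual partial derivatives. This field can be chosen to contain the germs of any finitely many prescribed tame functions.*

**Theorem A.3 (Equilibria lie in no tower).** *Let $W,U,b,c$ have entries in $F_0$. Let $s,E,y\in\mathbb F^n$ satisfy $E_j\notin\{0,-1\}$ and*
$$
s=Wy+Ux+b,\qquad y_j=\frac{E_j-1}{E_j+1},\qquad \nabla E_j=2E_j\nabla s_j .
$$
*Put $D_j=1-y_j^2$ and $D=\operatorname{diag}(D_j)$. Assume that $\det(I-WD)\ne0$, that the $\nabla s_j$ are pairwise linearly independent, and that every neuron has a path to the support of $c$. If $(\nabla s_j)_{j\in\mathcal C}$ has rank greater than $k\ge1$ for some strongly connected component $\mathcal C$, then $c^\top y$ lies in no $k$-tower.*

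*Proof of Theorem 2.5.* For part 1, suppose the infimum is zero. Apply Theorem A.2, prescribing the entries of $W,U,b,c$ and the functions $s_j$ and $E_j=e^{2s_j}$. A nonzero analytic function on $\mathbb R^d$ has a nonzero germ at every point. So (3) and Definition 2.4 give the hypotheses of Theorem A.3, a contradiction.

For part 2, let $\mathcal C$ be a component and put $h_{\mathcal C}=s_{\mathcal C}-W_{\mathcal C\mathcal C}\tanh s_{\mathcal C}$. This is an affine function of $x$ and of the neurons in earlier components. Since $\|W_{\mathcal C\mathcal C}\|<1$, the map $s_{\mathcal C}\mapsto h_{\mathcal C}$ is a diffeomorphism. Hence $x\mapsto h_{\mathcal C}$ has rank at most $r$. Take a small cube on which all these ranks are constant. By the constant rank theorem, $y_{*,\mathcal C}$ is there a function of at most $r$ coordinates of $h_{\mathcal C}$. This function is tame, since its graph is the image of the cube under a tame map. Evaluate the components in topological order. ∎

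### A.1. Limits of explicit networks

**Lemma A.4 (One gate).** *Let $L$ be a $\partial$-field and $u\in L^k$. Put $\Delta=\{\zeta\in L^d:\delta_\zeta u=0\}$ and $K_\Delta=\bigcap_{\zeta\in\Delta}\ker\delta_\zeta$. Then $L\subset(LK_\Delta)^{\rm alg}$ is a $k$-step, and $K_\Delta$ contains every $v$ with $\nabla v\in\operatorname{span}(\nabla u_1,\dots,\nabla u_k)$.*

*Proof.* Only stability under the $\partial_i$ needs an argument. Choose $t_1,\dots,t_{k'}$ among the $u_j$ so that their gradients form a basis of this span. Complete them with some of the $x_i$ to elements $t_1,\dots,t_d$ with independent gradients.

The dual derivations $\partial/\partial t_i$ form a basis of $\sum_iL\partial_i$. They commute, because their commutators lie in this space and kill every $t_j$. The last $d-k'$ of them span $\{\delta_\zeta:\zeta\in\Delta\}$. Hence all of them preserve $K_\Delta$, and every $\partial_i$ preserves $(LK_\Delta)^{\rm alg}$. ∎

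*Proof of Theorem A.2.* We use the basic properties of o-minimal structures from [6].

**Step 1: A curve of weights.** Choose $\theta_\nu$ so that the sets $B_\nu=\{x\in\mathbb X:|\Phi_{\theta_\nu}-f|>1/\nu\}$ have measure tending to zero. The compact sets $\operatorname{bd}B_\nu\cup\operatorname{bd}\mathbb X$ have dimension less than $d$ and belong to one definable family. Any Hausdorff limit of such sets is definable and has dimension less than $d$ [7].

Pass to a Hausdorff convergent subsequence, and choose a closed cube $\mathbb X'\subset\mathbb X$ that misses the limit. For large $\nu$, this cube is either contained in $B_\nu$ or disjoint from it. The measure bound excludes containment. By definable choice, there is a tame curve $\theta(\varepsilon)$ with
$$\sup_{\mathbb X'}|\Phi_{\theta(\varepsilon)}-f|\le\varepsilon .$$

**Step 2: A field of germs.** Pass to a countable language that contains the ordered field operations and names $f$, the prescribed functions, the gates and the curve $\theta$. Let it also name the coefficients of polynomials describing the graphs of the semialgebraic gates. From now on, "definable" means definable in this language without further parameters.

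By Baire's theorem, some $x^\circ\in\operatorname{int}\mathbb X'$ avoids all definable subsets of $\mathbb R^d$ with empty interior. Every definable function of $x$ is then continuous near $x^\circ$.

Call $V\times(0,\eta)$ a *box* if $V$ is a ball centered at $x^\circ$. For each definable $A\subset\mathbb R^{d+1}$, either $A$ or its complement contains a box. Indeed, one of them, say $A$, contains $(x^\circ,\varepsilon)$ for all small $\varepsilon>0$. The definable function
$$x\mapsto\sup\{\eta\in[0,1]:\{x\}\times(0,\eta)\subset A\}$$
is then positive and continuous at $x^\circ$.

Consequently, definable functions $a(x,\varepsilon)$, identified when they agree on a box, form a real closed field. Each is $C^2$ on some box. Its complexification $\widetilde{\mathbb F}$ is algebraically closed and carries the commuting derivations $\partial/\partial x_i$. Its constants $\widetilde F_0$ are the germs depending only on $\varepsilon$. Let $\mathbb F$ be the subfield of germs independent of $\varepsilon$, which is also algebraically closed.

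**Step 3: Taking limits commutes with differentiation.** The germs for which $a(x^\circ,\varepsilon)$ is bounded as $\varepsilon\to0$ form a valuation ring $\mathcal O$. Such a germ is bounded by an integer on a box, so $\bar a(x)=\lim_{\varepsilon\to0}a(x,\varepsilon)$ exists near $x^\circ$. The map $a\mapsto\bar a$ identifies the residue field of $\mathcal O$ with $\mathbb F$.

Suppose $a$ is real and $\bar a=0$. If $\partial_ia(x^\circ,\varepsilon)$ did not tend to zero, then $\partial_ia$ or $-\partial_ia$ would exceed a rational $\rho>0$ on a box. For a fixed small $h>0$ and all small $\varepsilon$, we would have $|a(x^\circ+he_i,\varepsilon)-a(x^\circ,\varepsilon)|\ge\rho h$. This contradicts $\bar a=0$. Applying this to the real and imaginary parts of $a-\bar a$ gives
$$
\partial_i\mathcal O\subset\mathcal O,\qquad \overline{\partial_ia}=\partial_i\bar a\quad(a\in\mathcal O). \tag{5}
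$$

**Step 4: The tower before the limit.** With weights $\theta(\varepsilon)$, the nodes become elements of $\widetilde{\mathbb F}$.

A semialgebraic node $v$ is algebraic over the field generated by $\widetilde F_0$ and the earlier nodes. Otherwise, on some box, each polynomial describing the graph of the gate would either be nonzero at $v$ or vanish identically in its last variable. Nearby values of $v$ would then lie on the graph too, which is impossible for a function.

For a tame node $v=g(\theta(\varepsilon),u)$, take a box on which $u$ and $v$ are $C^1$ and the $x$-Jacobian of $u$ has constant rank. For fixed $\varepsilon$, the function $v$ is constant on the fibers of $u$. Hence $\nabla v\in\operatorname{span}(\nabla u_j)$.

Lemma A.4, applied in $\widetilde{\mathbb F}$, now gives a tower $\widetilde L_0\subset\dots\subset\widetilde L_m$ that contains the output, with every step of the form in that lemma.

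**Step 5: The tower after the limit.** For a subfield $A\subset\widetilde{\mathbb F}$, write $\overline A$ for the image of $A\cap\mathcal O$ in $\mathbb F$. If $A$ is algebraically closed, then $\overline A$ is algebraically closed and the value group of $A$ is divisible. We also use Abhyankar's inequality [9]: in a valued field extension, the residue transcendence degree plus the rational rank of the quotient of value groups is at most the transcendence degree.

Put $L_\nu=\overline{\widetilde L_\nu}$. These are $\partial$-fields by (5), and $f\in L_m$. The residue field of $\widetilde F_0$ is $F_0$, so the inequality gives $L_0=F_0(x)^{\rm alg}$. It remains to show that each $L_{\nu-1}\subset L_\nu$ is a $k$-step.

Let $\widetilde\Delta\subset\widetilde L_{\nu-1}^d$ be the subspace from Lemma A.4. In a basis matrix of $\widetilde\Delta$, choose a maximal minor of least valuation and normalize that submatrix to the identity. By Cramer's rule, all entries then lie in $\mathcal O$. So the residues of $\widetilde\Delta\cap\mathcal O^d$ form a subspace $\Delta\subset L_{\nu-1}^d$ of the same dimension.

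Fix $\zeta\in\widetilde\Delta\cap\mathcal O^d$ and put $\delta=\delta_\zeta$. By (5), $\delta$ preserves $\mathcal O$ and induces $\delta_{\bar\zeta}$ on $\mathbb F$. Every element of $\widetilde L_\nu$ is reached from $\widetilde L_{\nu-1}$ by finitely many extensions $A\subset A'=A(\kappa)^{\rm alg}$ with $\delta\kappa=0$. All these fields are $\delta$-stable.

Suppose $\overline{A'}\ne\overline A$. Then the residue extension has transcendence degree one, and the value groups coincide. Since $\overline{A'}$ is algebraic over $\overline{A(\kappa)}$, some element of $A(\kappa)$ has a residue outside $\overline A$. Factor this element into powers of linear terms in $\kappa$, and rescale each term by an element of $A$ to make it a unit of $\mathcal O$. One of the resulting units,
$$w=(\kappa-a)/b,\qquad a,b\in A,$$
has $\bar w\notin\overline A$. Thus $\overline{A'}=\overline A(\bar w)^{\rm alg}$. Moreover,
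$$\delta w=\alpha+\beta w,\qquad \alpha=-\delta a/b\in A,\quad \beta=-\delta b/b\in A .$$

Both $\alpha$ and $\beta$ lie in $\mathcal O$. If not, divide this equation by the one of smaller valuation and take residues. Since $\delta w\in\mathcal O$, we would obtain a nontrivial $\overline A$-linear relation between $1$ and $\bar w$. Therefore $\delta_{\bar\zeta}\bar w=\bar\alpha+\bar\beta\bar w$. This shows that every element of $L_\nu$ is $\delta_{\bar\zeta}$-solvable over $L_{\nu-1}$. ∎

### A.2. Equilibria lie in no tower

For fields $L\subset M$ of characteristic zero, let $\mathrm d:M\to\Omega_{M/L}$ be the universal $L$-derivation. Differentials of a transcendence basis form a basis of $\Omega_{M/L}$. In particular, $\mathrm da=0$ exactly when $a$ is algebraic over $L$. We use three classical facts.

- **(F1)** [20, Proposition 4] Suppose $\gamma_1,\dots,\gamma_m\in L$ are linearly independent over $\mathbb Q$ and $\sum_i\gamma_i\,\mathrm du_i/u_i=\mathrm dv$. Then $v$ and all $u_i$ are algebraic over $L$.
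- **(F2)** [1, 20] A derivation $\delta$ of $M$ that preserves $L$ acts additively on $\Omega_{M/L}$ by $a\,\mathrm db\mapsto\delta a\,\mathrm db+a\,\mathrm d(\delta b)$. We call a form *horizontal* if it is sent to zero.
- **(F3)** [12] A $\delta$-stable subfield $L$ and $K=\ker\delta$ are linearly disjoint over $L\cap K$.

Assume the hypotheses of Theorem A.3. The forms
$$\omega_j=\mathrm dE_j/E_j-2\,\mathrm ds_j$$
are horizontal for each $\delta_\zeta$ to which (F2) applies, since $\delta_\zeta E_j/E_j=2\delta_\zeta s_j$.

Say that $E$ is *toric* over an algebraically closed field $L\subset\mathbb F$ if $\operatorname{trdeg}L(E)/L$ equals the rank of the subgroup of $\mathbb F^\times/L^\times$ generated by the $E_j$. The transcendence degree never exceeds this rank.

**Lemma A.5 (Poles do not cancel).** *Let $E$ be toric over $L$, and let $a\in L^n$. If $\sum_ja_jy_j\in L$ or $\sum_ja_jD_j\in L$, then $E_j\in L$ whenever $a_j\ne0$.*

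*Proof.* The group $\mathbb F^\times/L^\times$ is torsion-free. Choose monomials $T_1,\dots,T_\rho$ in $E$ that represent a basis of the subgroup generated by $E$. They are algebraically independent over $L$, and $E_j=\ell_jT^{m_j}$ with $\ell_j\in L^\times$ and $m_j\in\mathbb Z^\rho$.

Suppose $a_j\ne0$ and $m_j\ne0$. Let $\pi$ be a prime factor of $1+E_j$ in $L[T^{\pm1}]$. Both $y_j=1-2/(1+E_j)$ and $D_j=4E_j/(1+E_j)^2$ have a pole along $\pi$. This pole must cancel, so $\pi$ divides $1+E_l$ for some $l\ne j$.

Modulo $\pi$, both $T^{m_j}$ and $T^{m_l}$ lie in $L$. The quotient ring has transcendence degree $\rho-1$, so $um_j+vm_l=0$ for some integers $(u,v)\ne(0,0)$. Then $(E_j^uE_l^v)^2$ belongs to $L$ and is congruent to $1$ modulo $\pi$, so it equals $1$. Differentiating gives $u\nabla s_j+v\nabla s_l=0$, a contradiction. ∎

**Lemma A.6 (Propagation).** *Let $L$ be a $\partial$-field. Then $E$ is toric over $L$. If $E_j\in L$ and there is a path from $l$ to $j$, then $E_l\in L$.*

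*Proof.* In $\Omega_{\mathbb F/L}$ we have $\omega=2(I-WD)D^{-1}\mathrm dy$. So the $\omega_j$ span a space of dimension $\rho=\operatorname{trdeg}L(E)/L$, and their space $R\subset\mathbb F^n$ of linear relations has dimension $n-\rho$. By (F2), $R$ is stable under every $\partial_i$. Its reduced echelon basis therefore has entries in $F_0$.

Write a basis vector as $a=\sum_i\gamma_im_i$, with $m_i\in\mathbb Z^n$ and with $\gamma_i\in F_0$ linearly independent over $\mathbb Q$. The relation becomes
$$\sum_i\gamma_i\,\mathrm dE^{m_i}/E^{m_i}=\mathrm d(2a^\top s).$$
By (F1), each $m_i$ lies in the lattice $\Lambda=\{m\in\mathbb Z^n:E^m\in L\}$. Hence $R\subset\operatorname{span}\Lambda$, and $n-\operatorname{rank}\Lambda\le\rho$. The reverse inequality always holds. So $E$ is toric and $R=\operatorname{span}\Lambda$.

If $E_j\in L$, it follows that $\omega_j=0$, and so $s_j\in L$. Then $\sum_lW_{jl}y_l\in L$. Lemma A.5 gives $E_l\in L$ for every edge $l\to j$, and we continue along the path. ∎

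**Lemma A.7 (Adjoining constants).** *In the notation of (4), if $s_j,E_j\in M_0$, then $\delta s_j\in L$.*

*Proof.* Choose a transcendence basis $(\kappa_i)\subset K$ of $M_0/L$. The forms $\mathrm d\kappa_i$ are horizontal. So a form in $\Omega_{M_0/L}$ is horizontal exactly when its coefficients in this basis lie in $K$.

Let $(\lambda_i)$ be a transcendence basis of $L$ over $L\cap K$. By (F3), it is also one of $M_0$ over $K$. Let $\Gamma$ be the group of automorphisms of $M_0$ that fix $K$ pointwise and shift each $\lambda_i$ by an integer. Its elements preserve $L=(L\cap K)(\lambda)^{\rm alg}$, so they act on $\Omega_{M_0/L}$. Its fixed field is $K$, because a fixed element lies in $K(\lambda)$ and is invariant under all integer shifts.

Each $\phi\in\Gamma$ fixes the horizontal form $\omega_j$. Hence
$$\frac{\mathrm d(\phi E_j/E_j)}{\phi E_j/E_j}=2\,\mathrm d(\phi s_j-s_j).$$
By (F1), $\phi s_j-s_j\in L$, so $\phi$ fixes $\mathrm ds_j$. The coefficients of $\mathrm ds_j$ therefore lie in $K$. Thus $\mathrm ds_j$ is horizontal, which means that $\mathrm d(\delta s_j)=0$. ∎

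*Proof of Theorem A.3.* Suppose $c^\top y$ lies in the last field of a $k$-tower. By Lemmas A.5 and A.6, so does every $E_j$.

Discard the neurons that have no path to $\mathcal C$. The remaining neurons form a system of the same kind, and its determinant is nonzero by block triangularity. Since $|\mathcal C|\ge2$, every column of $W$ is now nonzero. We show that if $L\subset L'$ is a $k$-step and $E\subset L'$, then $E\subset L$.

**Step 1: Choosing a direction.** The vectors $\zeta\in\mathbb F^d$ with $\delta_\zeta s_{\mathcal C}=0$ form a space of dimension less than $d-k$. Hence there are $\zeta\in\Delta$ and $j_0\in\mathcal C$ such that $\delta=\delta_\zeta$ satisfies $\delta s_{j_0}\ne0$. By concatenating chains, we find one chain (4) whose last field contains all the $E_j$.

**Step 2: Removing the linear equations.** We claim that $E\subset M_i$ implies $E\subset M_{i-1}$. We may assume $M_i\ne M_{i-1}$. Then $\Omega_{M_i/M_{i-1}}$ has the basis $\mathrm dw_i$, which $\delta$ sends to $\beta_i\,\mathrm dw_i$.

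If all $\omega_j$ vanish, (F1) proves the claim. Otherwise one of them equals $g\,\mathrm dw_i$, with $g\ne0$ and $\delta g=-\beta_ig$. Any two nonzero horizontal forms differ by a factor in $K\subset M_{i-1}$. There are two cases.

- If $g\in M_{i-1}$, every $\omega_j$ is exact, and (F1) gives $E_j\in M_{i-1}$.
- If $g\notin M_{i-1}$, then $\mathrm dg/g$ is nonzero and horizontal. So $\omega_j=\gamma_j\,\mathrm dg/g$ with $\gamma_j\in K$. By (F1), $\gamma_j$ must be rational, say $\gamma_j=u_j/v_j$ with integers $u_j,v_j$. A second use of (F1) shows that $s_j$ and $E_j^{v_j}g^{-u_j}$ lie in $M_{i-1}$. The $E_j$ thus generate a group of rank at most one modulo $M_{i-1}^\times$, so $E$ is toric over $M_{i-1}$. The entries of $Wy=s-Ux-b$ lie in $M_{i-1}$, and no column of $W$ vanishes. Lemma A.5 gives $E\subset M_{i-1}$.

Descending the chain, we obtain $E\subset M_0$, and hence $s\subset M_0$.

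**Step 3: Removing the constants.** By Lemma A.7, $\delta s\in L^n$. Differentiating the equilibrium equation gives, for each row $l$,
$$\sum_j(W_{lj}\,\delta s_j)D_j=\delta s_l-(U\zeta)_l\in L .$$
Choose $l$ with $W_{lj_0}\ne0$. Since $E$ is toric over $L$, Lemma A.5 gives $E_{j_0}\in L$. Every neuron has a path to $j_0$, so Lemma A.6 gives $E\subset L$.

**Step 4: The bottom of the tower.** By induction, $E$ and $s$ lie in $L_0$. The basis $\mathrm dx_1,\dots,\mathrm dx_d$ of $\Omega_{L_0/F_0}$ is dual to $\partial_1,\dots,\partial_d$, so every $\omega_j$ vanishes there. By (F1), $s_j\in F_0$. This contradicts $\nabla s_j\ne0$. ∎

## Appendix B. Proof of the quantitative bounds

Theorem A.3 excludes exact agreement even for complex weights. A multiplicity estimate turns this into the inconsistency of finitely many polynomial equations with integer coefficients. The arithmetic Nullstellensatz then measures how far these equations are from having a solution. We use the following results.

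- **(G)** [10] Let a polynomial and a polynomial vector field on $\mathbb C^m$ have degrees at most $e\ge m$. On a trajectory through a nonsingular point, the polynomial either vanishes identically or vanishes at that point to order at most $m(2me)^{2m}$.
- **(KPS)** [13, Theorem 1] Let $g_1,\dots,g_\nu\in\mathbb Z[v_1,\dots,v_m]$ have no common complex zero, degrees at most $e$, and logarithmic heights at most $H$. Then some nonzero integer equals $\sum_ia_ig_i$, where the $a_i$ are integer polynomials of degree at most $4me^m$ and logarithmic height at most $4m(m+1)e^m\big(H+\log\nu+(m+7)e\log(m+1)\big)$.
- **(BG)** [5] Let $T$ be a polynomial of degree at most $\ell$, and let $S$ be a subset of positive measure in a cube $I\subset\mathbb R^d$. Then $\sup_I|T|\le(4d|I|/|S|)^\ell\sup_S|T|$.

*Proof of Theorem 2.7.* Implied constants depend only on the layer, $\mathbb X$, $p$ and the library.

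**Step 1: Freezing the ReLU gates.** For each pair of neurons, use (3) to choose a $2\times2$ minor in the corresponding rows of $\operatorname{adj}(I-WD)U$ that does not vanish identically along the equilibrium. Let $Q$ be the product of these minors, $\det(I-WD)$, all $D_j$, and all nonzero entries of $W$ and $c$. It is an integer polynomial in $y,W,U,c$. Fix a cube $\mathbb X'\subset\mathbb X$ on which $|Q|$, evaluated at the equilibrium, is bounded below.

There is an $\eta=O(\|\Phi-f\|_{L^p(\mathbb X)})$ such that $|\Phi-f|\le\eta$ on at least half of $\mathbb X'$. Within this set, one ReLU activation pattern occurs on a set $S$ with $|S|\ge2^{-N-1}|\mathbb X'|$. Replace each ReLU by the identity or by zero according to this pattern.

**Step 2: A polynomial differential system.** Introduce a vector $v$ of $m=O(N)$ variables. They stand for the nodes, the coefficients of the library equations, the entries of $U$, the nonzero entries of $W$ and $c$, the state $y$, and $\chi=1/Q$. Define derivations $\xi_1,\dots,\xi_d$ of $\mathbb Z[v]$ as follows.

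- On the input nodes, $\xi_ix=e_i$.
- On constant nodes, library coefficients and entries of $W,U,c$, put $\xi_i=0$.
- For a node $w$ given by $u+u'$, $uu'$, $u$ or $0$, let $\xi_iw$ be $\xi_i$ of that expression.
- For an activation $w=\varphi(u)$, put $\xi_iw=P(u,w)\,\xi_iu$.
- Put $\xi_iy=\dfrac{\chi Q}{\det(I-WD)}\,D\operatorname{adj}(I-WD)Ue_i$ and $\xi_i\chi=-\chi^2\xi_iQ$.

By induction over the gates, each $\xi_iv_j$ has degree $O(N)$, and its coefficients have absolute sum $2^{O(N)}$. Let $R=v_{\rm out}-c^\top y$ and $\xi^\alpha=\xi_1^{\alpha_1}\cdots\xi_d^{\alpha_d}$. If $g$ is $R$ or a coordinate of $v$, the product rule gives
$$
\deg\xi^\alpha g=O(N(|\alpha|+1)),\qquad \|\xi^\alpha g\|_1\le2^{O(N(|\alpha|+1))}\,|\alpha|!, \tag{6}
$$
where $\|\cdot\|_1$ is the absolute sum of the coefficients.

**Step 3: Some derivative of the error is not small.** Let $v^\circ\in\mathbb C^m$ satisfy $\chi Q=1$. We construct a holomorphic germ $V(z)$ at $0\in\mathbb C^d$ with $V(0)=v^\circ$ and $\partial_iV=(\xi_iv)\circ V$.

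Since $y_j^\circ\ne\pm1$, we can choose $s^\circ$ with $\tanh s^\circ=y^\circ$. Solve
$$y=\tanh\big(s^\circ+W(y-y^\circ)+Uz\big)$$
by the implicit function theorem, and put $\chi=1/Q$. Define the network nodes in order. The inputs are translates of $z$. An arithmetic node is its defining expression plus a constant. An activation node is the composition of its input with the local solution of its ODE that has the required initial value.

Take $\mathbb F$ to be the algebraic closure of the field of meromorphic germs at $0$. By Lemma A.4, all network nodes lie in a $1$-tower. Since $Q\ne0$ and some component has two neurons, Theorem A.3 applies with $k=1$. Hence $R\circ V\not\equiv0$.

Restrict $V$ to a line $\mathbb Ca$ on which $R\circ V\not\equiv0$. This gives a trajectory of $\sum_ia_i\xi_i$, which is nonsingular because the input nodes move. By (G), there is an $\ell=N^{O(N)}$, independent of $v^\circ$, such that $\xi^\alpha R(v^\circ)\ne0$ for some $|\alpha|\le\ell$.

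Thus $\chi Q-1$ and the polynomials $\xi^\alpha R$ with $|\alpha|\le\ell$ have no common complex zero. By (6), their degrees and logarithmic heights are $N^{O(N)}$. The multipliers in (KPS) then have degrees and logarithmic heights $N^{O(N^2)}$. A nonzero integer has absolute value at least one, so
$$
\max_{|\alpha|\le\ell}|\xi^\alpha R(v^\circ)|\ge B^{-N^{O(N^2)}}\qquad\text{whenever }\chi Q=1\text{ at }v^\circ\text{ and }\|v^\circ\|_\infty=O(B). \tag{7}
$$

**Step 4: From derivatives to values.** For $x^\circ\in S$, let $v^\circ$ consist of the true values of all variables at $x^\circ$. Then (7) applies. By (6), the Taylor coefficients of $V$ and $R\circ V$ of order $\alpha$ are bounded by $A^{|\alpha|+1}$, where $A=B^{O(N)}$. These series converge for $\|z\|_\infty<1/A$.

For real $z$ in this range, $V(z)$ equals the values of the frozen network and of the equilibrium at $x^\circ+z$. This follows from the identity theorem, gate by gate. The input of an activation cannot leave its interval $J$, because a maximal solution blows up at a finite endpoint, whereas $V$ is continuous. In particular, $|R(V(z))|\le\eta$ when $x^\circ+z\in S$.

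Partition $\mathbb X'$ into cubes of side $h\le1/(2dA)$. In one of them, say $I$, the set $S$ has density at least $2^{-N-1}$. Choose $x^\circ\in S\cap I$, and let $T$ be the Taylor polynomial of degree $\ell$ of $R(V(x-x^\circ))$ at $x^\circ$. On $S\cap I$,
$$|T|\le\eta+2A(dAh)^{\ell+1}.$$
Apply (BG), and then Markov's inequality $\sup_I|\partial_iT|\le(2\ell^2/h)\sup_I|T|$ up to $\ell$ times. We obtain
$$\max_{|\alpha|\le\ell}|\xi^\alpha R(v^\circ)|\le B^{N^{O(N)}}\big(\eta h^{-\ell}+h\big).$$

Together with (7), this gives $1\le Z(\eta h^{-\ell}+h)$, where $Z=B^{N^{O(N^2)}}$ does not depend on $h$. Enlarge $Z$ so that it exceeds both $dA$ and the reciprocal of the side of $\mathbb X'$. We can then choose a partition with $1/(4Z)\le h\le1/(2Z)$. It follows that
$$\eta\ge(4Z)^{-\ell-1}=B^{-N^{O(N^2)}},$$
which proves part 1.

**Step 5: The upper bound.** The Jacobian of $y\mapsto y-\tanh(Wy+Ux+b)$ is $1$-Lipschitz in $y$. Its inverse has norm at most $(1-\mu)^{-1}$, and its determinant is at least $(1-\mu)^n$. A Newton step therefore reduces an error $e$ to at most $e^2/(2(1-\mu))$.

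A constant number of steps of (1) gives $e\le1-\mu$. After $j$ further Newton steps, $e\le2\cdot2^{-2^j}$. By Cramer's rule, each step uses a constant number of standard gates, and their values on $\mathbb X$ are bounded independently of $j$. This proves part 2. ∎

## Appendix C. Broader contextual discussions

**Implicit and looped models.** The characterization in [15] measures complexity by Lipschitz constants, and the separation in [23] restricts the depth and activation of the competitor. Theorem 2.5 allows any finite depth and any tame activation. Zhang, Lu and Zhao [25] show that repeating a fixed-size ReLU block approximates Lipschitz functions. Liang and Chen [14] find the sharp worst-case trade-off between stored blocks and calls. Those constructions encode the target in weights chosen for the given budget, and they do not require contraction. Here the weights are fixed once and the iteration converges.

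**Closed-form solutions.** The impossibility of solving equations such as Kepler's by elementary functions goes back to Liouville. Rosenlicht [19] treated solutions by quadratures, and Jaoui and Kirby [11] give a recent account of implicitly defined elementary functions. The use of horizontal forms in Appendix A.2 is the method of Ax [1] and Rosenlicht [20]. The first half of Lemma A.6 is Ax's argument, and Step 2 in the proof of Theorem A.3 is modeled on the descent in [19]. The combination of multiplicity estimates with heights in Appendix B comes from transcendence theory; see, for example, [4].

**Superpositions.** Exact representation by functions of fewer variables is the subject of Hilbert's thirteenth problem. Differential-algebraic obstructions were developed by Ostrowski [17], Beloshapka [3] and Stepanova [22]. An obstruction to exact representation does not by itself exclude approximation at fixed size, as the universal networks of [16, 24] show. Theorem A.2 supplies the missing passage to the limit for all tame architectures, and it applies to any tame target.
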